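# Strong Convergence of a Viscosity Splitting Method beyond the Contractive Range in Hilbert Spaces and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Takahashi's viscosity iteration for finding a common zero of $A+B$ and $F$, where $A$ is $\alpha$-inverse-strongly monotone and $B,F$ are maximal monotone. His theorem uses a $k$-contraction $g$, a strongly positive operator $G$ with coefficient $\overline\gamma$, and a number $\gamma<\overline\gamma/k$. We replace $\overline\gamma$ by the mean $\nu(G)$ of the two lowest min-max values of $G$. The limiting variational inequality may then be nonmonotone and have several solutions. We prove that every bounded, asymptotically regular sequence of iterates still approaches the solution set in norm. It converges strongly if that set contains no arc, which is the generic case. Asymptotic regularity is automatic for bounded iterates when the step sizes stay away from $2\alpha$, and none of these side conditions can be omitted. The results hold for all Lipschitz strong pseudo-contractions $g$ with constant $k$. In this class the bound $\nu(G)/k$ is best possible for every $G$.

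**Keywords** Equilibrium problem · Inverse-strongly monotone mapping · Maximal monotone operator · Nonmonotone variational inequality · Lyapunov function · Viscosity approximation

## 1 Introduction

Viscosity methods select a particular solution of a fixed point problem by means of a vanishing perturbation. Basic results are due to Moudafi [1], Yamada [2], and Marino and Xu [3]. Extending work of Liu [4], Takahashi [5] considered the iteration

$$x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nG)J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n,\tag{1}$$

where $J_\lambda$ and $T_r$ are the resolvents of $B$ and $F$. He assumed that $g$ is a $k$-contraction, that $0<\gamma<\overline\gamma/k$, that

$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad0<a\le\lambda_n\le2\alpha,\qquad\liminf_{n\to\infty}r_n>0,\tag{2}$$

and that the three parameter sequences have summable differences. His main theorem [5, Theorem 3.2] states that, if $\Omega=(A+B)^{-1}0\cap F^{-1}0$ is nonempty, then $\{x_n\}$ converges strongly to the solution of

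$$z\in\Omega,\qquad\langle(G-\gamma g)z,q-z\rangle\ge0,\quad\forall q\in\Omega.\tag{3}$$

For schemes of this kind one can use a nonlinear strongly monotone $G$ [6], avoid the summability conditions [7], let the resolvent parameters vanish [8], and compute rates of metastability [9, 10]. In all these results the operator of the limiting variational inequality is strongly monotone. Hierarchical fixed point methods [11] treat the borderline case in which it is merely monotone. We know of no convergence theorem for (1) in which $G-\gamma g$ is not monotone.

In this paper we show that the relevant bound for $\gamma k$ is not $\overline\gamma$ but

$$\nu(G)=\tfrac12\inf\bigl\{\langle Ge_1,e_1\rangle+\langle Ge_2,e_2\rangle:\ e_1,e_2\text{ orthonormal}\bigr\}.\tag{4}$$

We have $\nu(G)\ge\overline\gamma$, and the ratio can be arbitrarily large. If $\gamma k<\nu(G)$ and (2) holds, every bounded sequence (1) with $x_{n+1}-x_n\to0$ is relatively compact, and all its cluster points solve (3). It converges strongly if the solution set of (3) contains no arc. These side conditions hold under Takahashi's hypotheses, so his theorem is a special case. We need only that $g$ is Lipschitz and

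$$\langle g(x)-g(y),x-y\rangle\le k\|x-y\|^2,\quad\forall x,y\in H.\tag{5}$$

For such mappings the bound $\nu(G)$ cannot be increased. For $k$-contractions it is optimal up to a factor of at most $\sqrt2$.

In the new range the dynamics may expand distances, but in the limit it contracts areas. The use of the sum of two eigenvalues comes from the convergence theorem of Smith [12] for smooth differential equations in $\mathbb R^d$; see also Li and Muldowney [13]. Their arguments use Pugh's closing lemma and concern exact trajectories. Our problem is nonsmooth and infinite-dimensional, and the iterates follow trajectories only approximately. We therefore construct a Lyapunov function directly from the contraction of area. The passage from this function to the cluster set follows Benaïm [14, Proposition 6.4].

## 2 Preliminaries

Let $H$ be a real Hilbert space with $\dim H\ge2$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Cluster points are taken in the norm topology, and an *arc* is a homeomorphic image of $[0,1]$. For a nonempty, closed and convex set $D$, let $P_D$ be the metric projection and $N_D$ the normal cone operator, and put

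$$VI(D,V)=\{z\in D:\langle Vz,q-z\rangle\ge0,\ \forall q\in D\}.$$

This set is a singleton when $V$ is Lipschitz and strongly monotone.

Let $C\subset H$ be nonempty, closed and convex, and let $\alpha>0$. Recall that $A:C\to H$ is $\alpha$-inverse-strongly monotone iff $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. The resolvents $J_\lambda=(I+\lambda B)^{-1}$ of a maximal monotone operator $B$ are firmly nonexpansive and satisfy

$$\|J_\lambda x-J_{\lambda'}x\|\le\frac{|\lambda-\lambda'|}{\lambda}\|x-J_\lambda x\|.\tag{6}$$

For $0<\lambda\le2\alpha$, the mapping $U_\lambda=J_\lambda(I-\lambda A)$ is nonexpansive on $C$, and its fixed point set is $(A+B)^{-1}0$; see [5]. The first lemma is standard.

**Lemma 2.1** *Let $u\in C$, $p\in(A+B)^{-1}0$ and $0<a\le\lambda$. Then*

$$\|U_\lambda u-p\|^2\le\|u-p\|^2-\Bigl(1-\frac{\lambda}{2\alpha}\Bigr)\|u-U_\lambda u\|^2,\qquad\|u-U_au\|\le2\|u-U_\lambda u\|.$$

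*Proof* Put $y=U_\lambda u$. The monotonicity of $B$ gives

$$\langle u-y,y-p\rangle\ge\lambda\langle Au-Ap,y-p\rangle\ge\lambda\alpha\|Au-Ap\|^2-\lambda\|Au-Ap\|\|u-y\|\ge-\frac{\lambda}{4\alpha}\|u-y\|^2.$$

Expanding $\|(u-y)+(y-p)\|^2$ yields the first inequality. The second follows from (6), applied at $u$ to the maximal monotone operator $x\mapsto Bx+Au$. □

A bounded self-adjoint operator $G$ is strongly positive with coefficient $\overline\gamma>0$ iff $\langle Gx,x\rangle\ge\overline\gamma\|x\|^2$ on $H$. In that case $\|I-tG\|\le1-t\overline\gamma$ for $0<t\le\|G\|^{-1}$ [3].

We define $\nu(Q)$ by (4) for every bounded self-adjoint $Q$. If the bottom of the spectrum of $Q$ is a simple isolated eigenvalue, then $\nu(Q)$ is the mean of this eigenvalue and the next point of the spectrum. Otherwise $\nu(Q)$ is the bottom of the spectrum.

We say that $V:H\to H$ satisfies **condition (P)** iff $V$ is Lipschitz and there is a bounded self-adjoint operator $Q$ with $\nu(Q)>0$ such that

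$$\langle Vx-Vy,x-y\rangle\ge\langle Q(x-y),x-y\rangle,\quad\forall x,y\in H.$$

**Lemma 2.2** *If $V$ satisfies* (P)*, then there are a unit vector $e$ and numbers $\mu,c>0$ such that*

$$\langle Vx-Vy,x-y\rangle\ge\mu\|x-y\|^2-c\langle x-y,e\rangle^2,\quad\forall x,y\in H.\tag{7}$$

*Proof* Put $\nu=\nu(Q)$. If $Q\ge\nu I$, any $e$ will do. Otherwise take a unit vector $e$ with $\langle Qe,e\rangle<\nu$. By (4), $\langle Qw,w\rangle\ge\nu\|w\|^2$ for $w\perp e$. Hence, for $v=se+w$,

$$\langle Qv,v\rangle\ge\nu\|w\|^2-2\|Q\||s|\|w\|-\|Q\|s^2\ge\frac\nu2\|v\|^2-\Bigl(\frac\nu2+\|Q\|+\frac{2\|Q\|^2}{\nu}\Bigr)s^2.\qquad\square$$

**Lemma 2.3** *Let $V$ satisfy* (P)*, let $e$ be as in Lemma 2.2, and let $D$ be nonempty, closed and convex. There are Lipschitz mappings $\zeta:\mathbb R\to D$ and $\beta:\mathbb R\to\mathbb R$ such that, for every $s\in\mathbb R$, $\zeta$ is a bi-Lipschitz bijection of $\beta^{-1}(s)$ onto $VI(D,V-se)$. Consequently:*

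(i) *Every nonempty, compact and connected subset of $VI(D,V)$ is a point or a Lipschitz arc.*

(ii) *The set $VI(D,V-se)$ contains an arc for at most countably many $s$.*

*Proof* By (7), $V_0=V+c\langle\cdot,e\rangle e$ is $\mu$-strongly monotone. Let $\zeta(\tau)$ be the unique point of $VI(D,V_0-\tau e)$. Adding the variational inequalities for $\tau$ and $\tau'$ gives $\mu\|\zeta(\tau)-\zeta(\tau')\|\le|\tau-\tau'|$.

Put $\beta(\tau)=\tau-c\langle\zeta(\tau),e\rangle$. We have $z\in VI(D,V-se)$ iff $z=\zeta(s+c\langle z,e\rangle)$. Thus $\zeta$ maps $\beta^{-1}(s)$ onto $VI(D,V-se)$, with inverse $z\mapsto s+c\langle z,e\rangle$. This gives (i). It also gives (ii), since at most countably many of the disjoint sets $\beta^{-1}(s)$ contain a nondegenerate interval. □

**Lemma 2.4** *Let $V$ satisfy* (P) *and let $K$ be nonempty, bounded, closed and convex. For each $x\in K$ there is a unique locally Lipschitz solution $w(t)=\varphi_tx\in K$, $t\ge0$, of*

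$$0\in w'+Vw+N_Kw\quad\text{a.e.},\qquad w(0)=x.\tag{8}$$

*We have $\varphi_{t+s}=\varphi_t\varphi_s$, and $\varphi_t$ fixes the points of $VI(K,V)$. For solutions $w,v$ and $p\in K$, the following hold almost everywhere:*

$$\|w'\|^2=-\langle Vw,w'\rangle,\qquad\frac12\frac{d}{dt}\|w-p\|^2\le-\langle Vw,w-p\rangle,\tag{9}$$

$$\frac{d}{dt}\|w-v\|^2\le-2\langle Q(w-v),w-v\rangle.\tag{10}$$

*In particular, $(t,x)\mapsto\varphi_tx$ is Lipschitz on $[0,\tau]\times K$ for every $\tau>0$.*

*Proof* The operator $V+\|Q\|I+N_K$ is maximal monotone with domain $K$. Existence and uniqueness therefore follow from the classical theorem on Lipschitz perturbations of maximal monotone evolution equations [15, Chapter III]. Uniqueness gives the semigroup law and the assertion about $VI(K,V)$.

Suppose that (8) holds at $t>0$, and put $n=-w'(t)-Vw(t)$. The function $s\mapsto\langle n,w(s)\rangle$ has a maximum at $t$, so $\langle n,w'(t)\rangle=0$. This is the identity in (9). The two inequalities follow from the definition of $N_K$ and (P). Finally, (9) gives $\|w'\|\le\sup_{x\in K}\|Vx\|$, and (10) gives $\|\varphi_tx-\varphi_ty\|\le\exp(\|Q\|t)\|x-y\|$. □

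By Rademacher's theorem, a Lipschitz mapping from a box in $\mathbb R^d$ into $H$ is differentiable almost everywhere. For a Lipschitz mapping $u:[0,1]^2\to H$, we put

$$\operatorname{Area}(u)=\int_{[0,1]^2}\sqrt{\det\bigl((Du)^*Du\bigr)}.$$

## 3 Strong Convergence Theorems

We begin with two lemmas on the semigroup $\{\varphi_t\}$. In both, $V$ and $K$ are as in Lemma 2.4, and $\nu=\nu(Q)$.

**Lemma 3.1** *For every Lipschitz mapping $u:[0,1]^2\to K$ and every $\tau\ge0$,*

$$\operatorname{Area}(\varphi_\tau\circ u)\le\exp(-2\nu\tau)\operatorname{Area}(u).$$

*Proof* Let $\tau>0$. By the theorems of Rademacher and Fubini, for almost every $s\in\,]0,1[^2$ the derivative $D_t=D(\varphi_t\circ u)(s)$ exists for all $t$ in a set $Z\subset[0,\tau]$ of full measure containing $0$ and $\tau$. Fix such an $s$. The symmetric $2\times2$ matrices

$$\Gamma(t)=D_t^*D_t,\qquad\Theta(t)=D_t^*QD_t$$

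are bounded and measurable in $t$. Integrate (10) for the initial points $u(s+\varepsilon\xi)$ and $u(s)$, where $\xi\in\mathbb R^2$. Dividing by $\varepsilon^2$ and using dominated convergence, we obtain, in the order of quadratic forms,

$$\Gamma(t)-\Gamma(t')\le-2\int_{t'}^t\Theta,\qquad t',t\in Z,\ t'<t.\tag{11}$$

If $D_t$ is injective, the columns of $D_t\Gamma(t)^{-1/2}$ are orthonormal, so $\operatorname{tr}(\Gamma^{-1}\Theta)\ge2\nu$. In terms of the adjugate matrix,

$$\operatorname{tr}\bigl((\operatorname{adj}\Gamma)\Theta\bigr)\ge2\nu\det\Gamma.\tag{12}$$

Injective linear mappings $\mathbb R^2\to H$ are dense, so (12) holds for every $t\in Z$.

Let $\Gamma_\varepsilon$ and $\Theta_\varepsilon$ be the mollifications in $t$ by a nonnegative kernel. By (11), $\Gamma_\varepsilon'\le-2\Theta_\varepsilon$ on interior subintervals. Since $\operatorname{adj}\Gamma_\varepsilon\ge0$,

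$$(\det\Gamma_\varepsilon)'=\operatorname{tr}\bigl((\operatorname{adj}\Gamma_\varepsilon)\Gamma_\varepsilon'\bigr)\le-2\operatorname{tr}\bigl((\operatorname{adj}\Gamma_\varepsilon)\Theta_\varepsilon\bigr).$$

Letting $\varepsilon\to0$ and using (12), we get $(\det\Gamma)'\le-4\nu\det\Gamma$ in the sense of distributions. Thus $\exp(4\nu t)\det\Gamma(t)$ is nonincreasing outside a null set.

To include the endpoints, note that (11) gives $\Gamma(t)\le\Gamma(0)+O(t)I$ and $\Gamma(\tau)\le\Gamma(t)+O(\tau-t)I$. The determinant is monotone on positive semidefinite matrices. Hence $\det\Gamma(\tau)\le\exp(-4\nu\tau)\det\Gamma(0)$. Take square roots and integrate in $s$. □

The next construction is an integrated form of Cartan's homotopy formula.

**Lemma 3.2** *Let $L\subset K$ be compact. There is a Lipschitz function $W:K\to\mathbb R$ such that:*

(i) *$t\mapsto W(\varphi_tx)$ is nonincreasing for every $x\in K$;*

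(ii) *$W(\varphi_1x)<W(x)$ for every $x\in L\setminus VI(K,V)$;*

(iii) *$W(VI(K,V))$ has Lebesgue measure zero.*

*Proof* Fix $p\in K$ and put

$$\psi_p(x)=\max\{\langle Vx,x-p\rangle,0\},\qquad\rho_p(x)=\tfrac12\|x-p\|^2.$$

The mapping $\Pi=(\psi_p,\rho_p):K\to\mathbb R^2$ has a Lipschitz constant $\Lambda$ independent of $p$. All constants below are also independent of $p$. For a Lipschitz path $\sigma$ in $K$, define

$$\mathcal I(\sigma)=\int\psi_p(\sigma(s))\,(\rho_p\circ\sigma)'(s)\,ds.$$

Let $u:[0,1]^2\to K$ be Lipschitz, with positively oriented boundary path $\partial u$. Green's formula, which extends to Lipschitz functions by mollification, gives $\mathcal I(\partial u)=\int\det D(\Pi\circ u)$. Almost everywhere, $|D(\Pi\circ u)\xi|\le\Lambda\|Du\,\xi\|$ for all $\xi\in\mathbb R^2$. Hence $|\mathcal I(\partial u)|\le\Lambda^2\operatorname{Area}(u)$, and Lemma 3.1 yields

$$\bigl|\mathcal I\bigl(\partial(\varphi_n\circ u)\bigr)\bigr|\le\Lambda^2\exp(-2\nu n)\operatorname{Area}(u),\qquad n=0,1,\dots.\tag{13}$$

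Let $\sigma:[0,1]\to K$ be a Lipschitz path from $x$ to $y$. Denote by $o_x^n$ the path $t\mapsto\varphi_tx$, $0\le t\le n$, and put

$$u_\sigma(t,s)=\varphi_t\sigma(s),\qquad\mathcal I_n(\sigma)=\mathcal I(o_x^n)+\mathcal I(\varphi_n\circ\sigma)-\mathcal I(o_y^n).$$

Then $\mathcal I_0=\mathcal I$ and $\mathcal I_{n+1}(\sigma)-\mathcal I_n(\sigma)=\mathcal I(\partial(\varphi_n\circ u_\sigma))$. By (13), the limit $\mathcal I_\infty(\sigma)=\lim_n\mathcal I_n(\sigma)$ exists. It is additive under concatenation of paths and changes sign under reversal.

Suppose that $\sigma$ is closed. Then $\mathcal I_n(\sigma)=\mathcal I(\varphi_n\circ\sigma)$. The boundary of the cone $u(t,s)=(1-t)\sigma(0)+t\sigma(s)$ consists of $\sigma$ and three constant paths, so (13) gives $\mathcal I_\infty(\sigma)=0$.

Consequently there is a function $W_p$ on $K$, vanishing at a base point independent of $p$, such that $\mathcal I_\infty(\sigma)=W_p(y)-W_p(x)$ for every Lipschitz path from $x$ to $y$. Summing (13), we have

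$$|W_p(y)-W_p(x)-\mathcal I(\sigma)|\le\frac{\Lambda^2}{1-\exp(-2\nu)}\operatorname{Area}(u_\sigma).\tag{14}$$

We apply (14) three times.

First, let $\sigma$ be the segment from $x$ to $y$, and put $\delta=\|x-y\|$. Then $\mathcal I(\sigma)=O(\delta)$, $\|\partial_su_\sigma\|=O(\delta)$ and $\|\partial_tu_\sigma\|=O(1)$. So $W_p$ is Lipschitz, uniformly in $p$.

Second, let $\sigma(s)=\varphi_{s\tau}x$. Then $u_\sigma(t,s)$ depends only on $t+s\tau$, and its area is zero. By (14) and (9),

$$W_p(\varphi_\tau x)-W_p(x)=\mathcal I(\sigma)\le-\int_0^\tau\psi_p(\varphi_tx)^2\,dt.\tag{15}$$

Third, let $\sigma$ be the segment joining $x,y\in VI(K,V)$, and again put $\delta=\|x-y\|$. Since $\psi_p(x)=0$, we have $\mathcal I(\sigma)=O(\delta^2)$. Since $\varphi_tx=x$, each solution $w(t)=\varphi_t\sigma(s)$ stays within $O(\delta)$ of $x$ for $0\le t\le1$. By (9),

$$\int_0^1\|w'\|^2dt=-\langle Vx,w(1)-w(0)\rangle-\int_0^1\langle Vw-Vx,w'\rangle\,dt=O(\delta).$$

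The Cauchy–Schwarz inequality now gives $\operatorname{Area}(u_\sigma)=O(\delta^{3/2})$. Hence

$$|W_p(x)-W_p(y)|=O\bigl(\|x-y\|^{3/2}\bigr),\qquad x,y\in VI(K,V).\tag{16}$$

The relatively open sets $\{\psi_p>0\}$, $p\in K$, cover the separable metric space $L\setminus VI(K,V)$. Choose $p_1,p_2,\dots\in K$ giving a countable subcover, and put $W=\sum_j2^{-j}W_{p_j}$. Then $W$ is Lipschitz and satisfies (16). Properties (i) and (ii) follow from (15).

By Lemma 2.3, $VI(K,V)$ is a Lipschitz image of a bounded subset of $\mathbb R$. For every $N$, it is therefore a union of $N$ sets of diameter $O(1/N)$. By (16), its image under $W$ has outer measure $O(N^{-1/2})$. This proves (iii). □

We can now prove a convergence theorem for (1) under condition (P).

**Theorem 3.1** *Let $C\subset H$ be nonempty, closed and convex, and let $A:C\to H$ be $\alpha$-inverse-strongly monotone. Let $B$ and $F$ be maximal monotone, with resolvents $J_\lambda$ and $T_r$, and suppose that $\operatorname{dom}F\subset C$ and $\Omega=(A+B)^{-1}0\cap F^{-1}0\ne\emptyset$. Let $G$ be a bounded linear operator, $g:H\to H$ a Lipschitz mapping and $\gamma>0$, and suppose that $V=G-\gamma g$ satisfies* (P)*. Put $\Sigma=VI(\Omega,V)$.*

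*Let $x_1\in H$ and let $\{x_n\}$ be given by* (1)*, where $\{\alpha_n\}\subset\,]0,1[$ and $\{\lambda_n\},\{r_n\}\subset\,]0,\infty[$ satisfy* (2)*. Assume that:*

(a) *$\{x_n\}$ is bounded, which is automatic if $\operatorname{dom}F$ or $\operatorname{dom}B$ is bounded;*

(b) *either $\limsup_n\lambda_n<2\alpha$ or $x_{n+1}-x_n\to0$.*

*Then $\{x_n\}$ is relatively compact, $x_{n+1}-x_n\to0$, and the cluster set is a point of $\Sigma$ or a Lipschitz arc in $\Sigma$. In particular, $\Sigma\neq\emptyset$ and $\operatorname{dist}(x_n,\Sigma)\to0$. If $\Sigma$ contains no arc, then $\{x_n\}$ converges strongly to a point of $\Sigma$.*

*Proof* Put

$$u_n=T_{r_n}x_n,\qquad y_n=U_{\lambda_n}u_n,\qquad d_n=\|x_n-u_n\|+\|u_n-y_n\|,\qquad t_n=\sum_{i<n}\alpha_i.$$

For $p\in\Omega$, firm nonexpansiveness and Lemma 2.1 give $\|y_n-p\|\le\|u_n-p\|\le\|x_n-p\|$ and

$$\|y_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2-\Bigl(1-\frac{\lambda_n}{2\alpha}\Bigr)\|u_n-y_n\|^2.\tag{17}$$

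If $\operatorname{dom}F$ or $\operatorname{dom}B$ is bounded, then so is $\{y_n\}$. Since $g$ is Lipschitz and $\alpha_n\to0$, we then have $\|x_{n+1}\|\le\frac12\|x_n\|+O(1)$ for large $n$. This proves the assertion in (a).

Choose $R>\sup_n\|x_n\|$ such that $K=\{x\in\Omega:\|x\|\le R\}$ is nonempty. Below, $M$ denotes constants independent of $n$ and of $p\in K$.

*Step 1. The basic inequality.* Since $x_{n+1}=y_n-\alpha_n(Vx_n+G(y_n-x_n))$, we have

$$\|x_{n+1}-p\|^2\le\|y_n-p\|^2-2\alpha_n\langle Vx_n,x_n-p\rangle+M\alpha_n(\alpha_n+d_n).$$

If $\limsup_n\lambda_n<2\alpha$, then (17) gives $\|y_n-p\|^2\le\|x_n-p\|^2-2\kappa d_n^2$ for some $\kappa>0$ and all large $n$. In this case we use $M\alpha_nd_n\le\kappa d_n^2+M^2\alpha_n^2/(4\kappa)$.

Otherwise $x_{n+1}-x_n\to0$, so $y_n-x_n\to0$. Then (17) gives $x_n-u_n\to0$, and hence $d_n\to0$. In this case we put $\kappa=0$.

In both cases there are $\varepsilon_n\to0$ such that, for all large $n$ and all $p\in K$,

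$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\kappa d_n^2-2\alpha_n\langle Vx_n,x_n-p\rangle+\alpha_n\varepsilon_n.\tag{18}$$

Consequently, for large $m$ and $n\ge m$,

$$\|x_n-p\|^2+\kappa\sum_{l=m}^{n-1}d_l^2\le\|x_m-p\|^2+M(t_n-t_m).\tag{19}$$

*Step 2. Relative compactness.* Call a sequence of indices $\mathbf n=(n_j)$, $n_j\to\infty$, *regular* if $d_{n_j}\to0$, $x_{n_j}\rightharpoonup w$ for some $w$, and $\delta(\mathbf n)=\lim_j\|x_{n_j}-w\|^2$ exists. Then

$$\lim_j\|x_{n_j}-p\|^2=\delta(\mathbf n)+\|w-p\|^2,\quad\forall p\in H.\tag{20}$$

The weak limit $w$ lies in $K$. Indeed, $u_{n_j}\rightharpoonup w$, and the elements $(x_{n_j}-u_{n_j})/r_{n_j}$ of $Fu_{n_j}$ tend to zero, so $0\in Fw$. Lemma 2.1 gives $u_{n_j}-U_au_{n_j}\to0$, so $w=U_aw$ by the demiclosedness principle.

For any real numbers $\tau_j\to\infty$, there are indices $m_j$ such that

$$0\le\tau_j-t_{m_j}\to0,\qquad d_{m_j}\to0.\tag{21}$$

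This is clear if $\kappa=0$. If $\kappa>0$, choose $\eta_j\to0$ so slowly that the number of indices $l$ with $t_l\in[\tau_j-\eta_j,\tau_j]$ tends to infinity. By (19), the sum of $d_l^2$ over these indices is bounded. We take for $m_j$ the one with the smallest $d_l$. Every sequence satisfying (21) has a regular subsequence.

Let $\chi$ be the supremum of $\delta(\mathbf n)$ over all regular sequences. We claim that $\chi=0$. Fix $0<h<1$ and a regular $\mathbf n$ with $\delta(\mathbf n)\ge\chi-h^2$. By (21), after passing to subsequences, there is a regular $\mathbf m$ with $t_{n_j}-t_{m_j}\to h$. Let $p\in K$ be the weak limit of $\{x_{m_j}\}$, and let $l_j$ minimize

$$\theta_l=\kappa d_l^2/\alpha_l+2\langle Vx_l,x_l-p\rangle$$

over $m_j\le l<n_j$. Summing (18) over this range and using (20), we obtain

$$\limsup_j\theta_{l_j}\le\frac{\delta(\mathbf m)-\delta(\mathbf n)}{h}\le h.\tag{22}$$

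Thus $d_{l_j}\to0$, whether $\kappa>0$ or $\kappa=0$. We may therefore assume that $\mathbf l=(l_j)$ is regular, with weak limit $w\in K$. Apply (19) from $m_j$ to $l_j$ with the point $p$, and from $l_j$ to $n_j$ with the point $w$. This gives

$$\delta(\mathbf l)+\|w-p\|^2\le\chi+Mh,\qquad\chi-h^2\le\delta(\mathbf l)+Mh.$$

Hence $\delta(\mathbf l)\ge\chi-O(h)$ and $\|w-p\|^2=O(h)$, with constants independent of $h$. By (22) and (7),

$$\frac h2\ge\liminf_j\langle Vx_{l_j},x_{l_j}-p\rangle\ge\langle Vp,w-p\rangle+\mu\delta(\mathbf l)-c\langle w-p,e\rangle^2\ge\mu\chi-O(\sqrt h).$$

Letting $h\to0$ proves the claim.

Now let $n_j\to\infty$ be arbitrary, and apply (21) with $\tau_j=t_{n_j}$. Since $\chi=0$, a subsequence of $\{x_{m_j}\}$ converges strongly to some $p\in K$. By (19), the corresponding subsequence of $\{x_{n_j}\}$ also converges to $p$. Thus $\{x_n\}$ is relatively compact, and its cluster set $L$ is a compact subset of $K$. Compactness and (19) further show that

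$$n_j\ge m_j\to\infty,\quad t_{n_j}-t_{m_j}\to0\quad\Longrightarrow\quad x_{n_j}-x_{m_j}\to0.\tag{23}$$

In particular $x_{n+1}-x_n\to0$, and so $L$ is connected.

*Step 3. The limiting trajectories.* Put $X(t)=x_n$ for $t_n\le t<t_{n+1}$, and let $\tau_j\to\infty$. The functions $X(\tau_j+\cdot)$ take values in a compact set and are asymptotically equicontinuous by (23). By the Arzelà–Ascoli argument, a subsequence converges locally uniformly to a continuous function $w:[0,\infty[\,\to L$. Summing (18) and passing to the limit gives

$$\|w(t)-p\|^2-\|w(s)-p\|^2\le-2\int_s^t\langle Vw,w-p\rangle,\qquad0\le s\le t,\ p\in K.\tag{24}$$

Taking $p=w(s)$, we find that $\max_{[s,t]}\|w-w(s)\|\le2(t-s)\sup_{x\in K}\|Vx\|$. So $w$ is Lipschitz. At each point of differentiability, (24) gives $\langle w'+Vw,w-p\rangle\le0$ for all $p\in K$, which is the inclusion in (8).

We have shown that every sequence $\tau_j\to\infty$ has a subsequence along which

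$$X(\tau_j+t)\to\varphi_tx\quad\text{locally uniformly in }t\ge0,\quad\text{for some }x\in L.\tag{25}$$

*Step 4. The cluster set.* Take $W$ from Lemma 3.2, extend it to a Lipschitz function on $H$, and put $b_i=W(X(i))$ for $i\in\mathbb N$. Let $v\notin W(VI(K,V))$, and suppose that $b_i\le v<b_{i+1}$ for infinitely many $i$. Then (25) gives $x\in L$ with

$$W(x)\le v\le W(\varphi_1x)\le W(x).$$

By Lemma 3.2(ii), $x\in VI(K,V)$. Since $W(x)=v$, this is a contradiction.

So the bounded sequence $\{b_i\}$ crosses each such level $v$ upwards only finitely often. These levels are dense by Lemma 3.2(iii). Hence $\{b_i\}$ converges to some number $b$.

Let $z\in L$, and choose $\tau_j\to\infty$ with $X(\tau_j)\to z$. Applying (25) to the integer parts of $\tau_j$, we obtain $x\in L$ and $s\in[0,1]$ such that $z=\varphi_sx$ and $W(\varphi_ix)=b$ for all integers $i\ge0$. By Lemma 3.2(i), $W$ is constant on the trajectory of $x$. Hence $W(\varphi_1z)=W(z)$, and $z\in VI(K,V)$. Since $\|z\|<R$ and $\Omega$ is convex, $z\in\Sigma$.

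Thus $L$ is a nonempty, compact and connected subset of $\Sigma$. Lemma 2.3(i) completes the proof. □

Our main result follows.

**Theorem 3.2** *Let $C,A,B,F,\Omega$ and the parameter sequences be as in Theorem 3.1. Let $G$ be a strongly positive bounded self-adjoint operator with coefficient $\overline\gamma$. Let $0<k<1$ and let $g:H\to H$ be a Lipschitz mapping satisfying* (5)*, for example a $k$-contraction. Suppose that*

$$0<\gamma<\frac{\nu(G)}{k}.$$

*Let $\Sigma$ be the solution set of* (3)*, let $x_1\in H$, and define $\{x_n\}$ by* (1)*. Then the following hold:*

(i) *Suppose that $\Sigma$ contains no arc. Then $\{x_n\}$ converges strongly to a point of $\Sigma$ iff it is bounded and $x_{n+1}-x_n\to0$.*

(ii) *Suppose that $\limsup_n\lambda_n<2\alpha$. Suppose also that $\operatorname{dom}F$ is bounded, or $\operatorname{dom}B$ is bounded, or*
$$\limsup_{\|x\|\to\infty}\gamma\|g(x)\|/\|x\|<\overline\gamma.\tag{26}$$
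*Then $\Sigma\ne\emptyset$ and $\operatorname{dist}(x_n,\Sigma)\to0$. If $\Sigma$ contains no arc, $\{x_n\}$ converges strongly to a point of $\Sigma$.*

(iii) *There is a unit vector $e$, depending only on $G$, such that for all but countably many $s\in\mathbb R$ the solution set of* (3)*, with $g$ replaced by $g+se$, contains no arc.*

*Proof* By (5), $V=G-\gamma g$ satisfies (P) with $Q=G-\gamma kI$, because $\nu(Q)=\nu(G)-\gamma k>0$. So (i) follows from Theorem 3.1, the necessity being obvious.

For (ii), it remains to derive boundedness from (26). Fix $p\in\Omega$. There are $\theta\in[0,\overline\gamma[$ and $M$ such that $\|\gamma g(x)-Gp\|\le\theta\|x-p\|+M$ on $H$. For large $n$,

$$\|x_{n+1}-p\|\le(1-\alpha_n\overline\gamma)\|y_n-p\|+\alpha_n\|\gamma g(x_n)-Gp\|\le\bigl(1-\alpha_n(\overline\gamma-\theta)\bigr)\|x_n-p\|+\alpha_nM.$$

Boundedness follows by induction.

Assertion (iii) is Lemma 2.3(ii). By the proof of Lemma 2.2, $e$ may be any unit vector with $\langle Ge,e\rangle<\nu(G)$, or an arbitrary unit vector if there is none. □

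*Remark 3.1* Theorem 3.2(i) contains [5, Theorem 3.2]. Under the hypotheses of that theorem, $V$ is strongly monotone, so $\Sigma$ is a singleton. Condition (26) holds and gives boundedness as above. The summability conditions give $x_{n+1}-x_n\to0$ by the elementary estimate [5, (15)].

We next show that the range of $\gamma$ cannot be enlarged, even when (3) has exactly one solution.

**Theorem 3.3** *Let $G$ be a strongly positive bounded self-adjoint operator with coefficient $\overline\gamma$, let $0<k<1$, and let $\gamma>\nu(G)/k$. There are a two-dimensional closed disc $C$ and a bounded linear mapping $g$ satisfying* (5) *such that, for $A=0$, $B=0$ and $F=N_C$, the following hold:*

(i) *Zero is the only solution of* (3)*.*

(ii) *For all parameters satisfying* (2) *and all $x_1\in C\setminus\{0\}$, the sequence* (1) *is bounded and satisfies $x_{n+1}-x_n\to0$, but does not converge, even weakly.*

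*If $\gamma^2k^2>\nu(G)^2+(\nu(G)-\overline\gamma)^2$, then $g$ can be chosen to be a $k$-contraction.*

*Proof* Choose a two-dimensional subspace $E$ such that $m=\frac12\operatorname{tr}(P_EG|_E)\le\gamma k$. Write $P_EG|_E=mI+G_0$. Then $G_0$ is symmetric with trace zero, and $d:=\|G_0\|\le m-\overline\gamma$. Let $Z$ be a rotation of $E$ through a right angle and let $\omega>d$. Let $C$ be the closed unit disc of $E$, and put

$$g=\gamma^{-1}(mI+\omega Z)P_E,\qquad Y=\omega Z-G_0.$$

Then (5) holds and $\gamma\|g\|=\sqrt{m^2+\omega^2}$. Under the last hypothesis of the theorem, we get $\|g\|\le k$ by taking $m$ close to $\nu(G)$ and $\omega$ close to $d$.

The operator $Y$ has trace zero and determinant $\omega^2-d^2>0$. Its eigenvalues are therefore nonzero and purely imaginary. We have $\Omega=C$ and $P_E(\gamma g-G)z=Yz$ for $z\in E$. If $z$ solves (3), then $Yz$ is a nonnegative multiple of $z$, so $z=0$. This proves (i).

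Since $\operatorname{dom}F=C$ is bounded, $\{x_n\}$ is bounded, as at the beginning of the proof of Theorem 3.1. Hence $x_{n+1}-P_Cx_n\to0$. It follows that $\operatorname{dist}(x_n,C)\to0$ and $x_{n+1}-x_n\to0$.

Put $\xi_n=P_Ex_n$. Then $P_Cx_n=\theta_n\xi_n$ with $0<\theta_n\le1$, and

$$\xi_{n+1}=\theta_n\xi_n+\alpha_n\bigl((1-\theta_n)m\xi_n+\omega Z\xi_n-\theta_nG_0\xi_n\bigr).$$

Consequently

$$\langle\xi_{n+1},Z\xi_n\rangle\ge\alpha_n(\omega-d)\|\xi_n\|^2.\tag{27}$$

In particular, $\xi_n\ne0$ for all $n$. If $\{\xi_n\}$ had a nonzero limit, then by (27) its polar angle would eventually increase by at least a fixed positive multiple of $\alpha_n$ at each step. This contradicts $\sum_n\alpha_n=\infty$.

If $\xi_n\to0$, then $\xi_{n+1}=(I+\alpha_nY)\xi_n$ for large $n$. But $Y$ is skew-adjoint for a suitable inner product on $E$. The corresponding norm of $\xi_n$ is then eventually nondecreasing, which is again a contradiction. So $\{\xi_n\}$ diverges, and $\{x_n\}$ has no weak limit. □

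None of the side conditions in Theorem 3.1 can be omitted, even for contractions.

*Example 3.1* Let $H=\mathbb R^2$, $G=\operatorname{diag}(1,3)$, $\gamma=2$ and $k=\sqrt3/2$. Then $\overline\gamma=1<\gamma k<2=\nu(G)$. In each case below, $B=0$, $x_1=(1,0)$, and $g$ is a $k$-contraction.

(a) *Boundedness.* Take $C=H$, $A=0$, $F=0$ and $g=kI$. Then $\Sigma=\{0\}$, but $x_{n+1}=(1+(\sqrt3-1)\alpha_n)x_n$ is unbounded.

(b) *Asymptotic regularity.* Take $C=H$, $A=I$, $\alpha=1$, $\lambda_n=2$, $F=0$ and $g=-I/2$. Then $\Sigma=\{0\}$ and $x_{n+1}=-x_n$.

(c) *Absence of arcs.* Take $C=\mathbb R\times\{0\}$, $A=0$, $F=N_C$ and

$$g(\xi,\eta)=\tfrac12\bigl(\xi+\eta\cos\log|\eta|,\ 1\bigr),$$

extended continuously to $\eta=0$. Then $\Sigma=C$, and $x_n=(\xi_n,\eta_n)$ satisfies

$$\xi_{n+1}=\xi_n+\alpha_n\eta_n\cos\log|\eta_n|,\qquad\eta_{n+1}=\alpha_n.$$

For $j=1,2,\dots$ in turn, keep $\alpha_n=\exp(-j\pi)$ until $(-1)^j\xi_{n+1}\ge1$. After the first step of stage $j$, each increment of $\xi_n$ equals $(-1)^j\exp(-2j\pi)$, so each stage ends. We have $\alpha_n\to0$. Also $\sum_n\alpha_n=\infty$, because $|\xi_{n+1}-\xi_n|\le\alpha_n$ and $\{\xi_n\}$ diverges. The sequence is bounded, and its cluster set is $[-1,1]\times\{0\}$.

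## 4 Applications

In this section, $\{\alpha_n\}\subset\,]0,1[$ satisfies $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, the set $C$ is nonempty, closed and convex, and $x_1\in H$ is arbitrary. We first consider a variational inequality over the solution set of another one; compare [5, Theorem 4.1].

**Theorem 4.1** *Let $G,g,\gamma$ be as in Theorem 3.2. Let $C$ be bounded, let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $0<a\le\lambda_n\le b<2\alpha$. Define*

$$x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nG)P_C(I-\lambda_nA)P_Cx_n.$$

*Then $\Sigma=VI(VI(C,A),G-\gamma g)$ is nonempty and $\operatorname{dist}(x_n,\Sigma)\to0$. If $\Sigma$ contains no arc, $\{x_n\}$ converges strongly to a point of $\Sigma$.*

*Proof* Take $B=F=N_C$. Both resolvents equal $P_C$, and $\Omega=VI(C,A)$. This is the fixed point set of the nonexpansive self-mapping $P_C(I-aA)$ of $C$, so it is nonempty by Browder's fixed point theorem. Apply Theorem 3.2(ii). □

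Next, let $f:C\times C\to\mathbb R$ satisfy the usual conditions: for all $x,y,z\in C$,

$$f(x,x)=0,\qquad f(x,y)+f(y,x)\le0,\qquad\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y),$$

and $f(x,\cdot)$ is convex and lower semicontinuous. Put $EP(f)=\{x\in C:f(x,y)\ge0,\ \forall y\in C\}$. By [16], there is a maximal monotone operator $A_f$ with $\operatorname{dom}A_f\subset C$ and $A_f^{-1}0=EP(f)$. Its resolvent $T_rx$ is the unique $z\in C$ such that

$$f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

The following theorem treats the problem of [4] and [5, Theorem 4.3] in the larger range of $\gamma$.

**Theorem 4.2** *Let $G,g,\gamma$ be as in Theorem 3.2 and $f$ as above. Suppose that $C$ is bounded or that* (26) *holds. Let $\theta<1$, and let $S:C\to H$ satisfy*

$$\|Sx-Sy\|^2\le\|x-y\|^2+\theta\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$

*Assume that $\Omega=\operatorname{Fix}(S)\cap EP(f)\ne\emptyset$, $0<a\le\lambda_n\le b<1-\theta$ and $\inf_nr_n>0$. Define*

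$$x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nG)\bigl((1-\lambda_n)I+\lambda_nS\bigr)T_{r_n}x_n.$$

*Then $\Sigma=VI(\Omega,G-\gamma g)$ is nonempty and $\operatorname{dist}(x_n,\Sigma)\to0$. If $\Sigma$ contains no arc, $\{x_n\}$ converges strongly to a point of $\Sigma$.*

*Proof* The inequality for $S$ says that $A=I-S$ is $\frac{1-\theta}2$-inverse-strongly monotone. Apply Theorem 3.2(ii) with $B=0$ and $F=A_f$. □

Finally, we obtain a method of steepest descent type, in the spirit of [2], for operators which need not be monotone.

**Theorem 4.3** *Let $V$ satisfy* (P)*, let $C$ be bounded, and let $S:C\to C$ be nonexpansive. Define*

$$x_{n+1}=\tfrac12(I+S)P_Cx_n-\alpha_nVx_n.$$

*Then $\Sigma=VI(\operatorname{Fix}(S),V)$ is nonempty and $\operatorname{dist}(x_n,\Sigma)\to0$. If $\Sigma$ contains no arc, $\{x_n\}$ converges strongly to a point of $\Sigma$.*

*Proof* The set $\operatorname{Fix}(S)$ is nonempty by Browder's theorem. Apply Theorem 3.1 with $G=0$, $\gamma=1$, $g=-V$, $A=I-S$, $\alpha=\lambda_n=\frac12$, $B=0$ and $F=N_C$. □

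## 5 Concluding Remarks

(1) The range of $\gamma$ in Theorem 3.2 is strictly larger than the classical one exactly when the bottom of the spectrum of $G$ is a simple isolated eigenvalue. For $G=\operatorname{diag}(1,\tau,\tau,\dots)$ with $\tau>1$, the condition $\gamma k<1$ becomes $\gamma k<(1+\tau)/2$. For all other $G$, Theorem 3.3 shows that the classical bound, with the best coefficient $\overline\gamma$, cannot be increased even for contractions.

(2) In the new range, (3) can have several isolated solutions. If we take $C=[-1,1]^2$ and $F=N_C$ in Example 3.1(a), then $\Sigma=\{(0,0),(\pm1,0)\}$. Theorem 3.2 gives convergence from every initial point, although $P_\Omega(I-G+\gamma g)$ has three fixed points.

(3) For Lipschitz mappings satisfying (5), Theorems 3.2 and 3.3 identify the threshold for $\gamma k$ as $\nu(G)$. For the smaller class of $k$-contractions, they place it between $\nu(G)$ and $\bigl(\nu(G)^2+(\nu(G)-\overline\gamma)^2\bigr)^{1/2}<\sqrt2\,\nu(G)$. We have not determined its exact value for that class.
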